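\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\snet}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{A Short NP-Completeness Proof for Social Network Games\\
with Obligatory Product Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Apt and Simon proved that it is NP-complete to decide whether a
  social network game with obligatory product selection has a pure Nash
  equilibrium, even when the underlying graph has no source nodes. We
  give a short proof of both statements by a single reduction from
  PARTITION. The network has one node for each input number and two
  further nodes, and its equilibria are found by following the best
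  responses around a triangle.

  The same network shows that deciding whether such a game is weakly
  acyclic is NP-hard. A variant gives a short proof of the result of
  Apt and Simon that this problem is co-NP hard.
\end{abstract}

\section{Introduction}

A recurring theme in the study of social networks is that the value of
a product to a person depends on who else uses it. Apt and Markakis
\cite{AM11} captured this in a threshold model with several competing
products. Simon and Apt \cite{SA} turned the model into a strategic
game in which the agents may abstain, and Apt and Simon \cite{AS13}
considered the version in which every agent has to take a product.

The main complexity result of \cite{AS13} is that the existence of a
(pure) Nash equilibrium in the latter games is NP-complete. It is
proved by a reduction from PARTITION. Besides one node for each of the
$n$ input numbers, the network has twelve nodes. Two of them test one
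inequality each, and each test controls its own copy of a gadget that is
shown to have no equilibrium by inspecting eight joint strategies. A
second construction, with $2n+16$ nodes, removes the source nodes.

Another proof follows from the work of Apt, Simon and Wojtczak
\cite{ASW16,ASW19} on coordination games on directed graphs. Without
bonuses, these become social network games once the weights are scaled
and a constant threshold is subtracted. Their reduction is from 3-SAT.
It uses an equilibrium-free gadget for every clause, and it completes
partial joint strategies by means of an existence theorem for acyclic
graphs. It also applies to unweighted graphs, which we do not consider.

We give a reduction with $n+2$ nodes and no attached gadgets. The graph
is a directed triangle in which one node is split into $n$ copies. The
point is that these copies do two jobs: they choose the partition, and
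they form a part of the cycle that destroys the equilibrium when the
partition is unbalanced. A single node tests both inequalities. No
joint strategies have to be listed, and there are no source nodes to
remove. The only outside fact used in this proof is the NP-completeness
of PARTITION.

Several ingredients are borrowed. The triangle without an equilibrium
comes from \cite[Section~3.1]{AS13}, where it serves as an example but
is not used in the reduction. Encoding the input numbers as edge weights
goes back to \cite{AM11}. Testing an inequality against a strategy with
a fixed payoff occurs in \cite{SA}, where that strategy is abstention.
PARTITION is also used by Simon and Wojtczak \cite{SW17}, for equilibria
in which the strategies of some players are prescribed.

In Section~\ref{sec:WA} we turn to weak acyclicity. We show that deciding
it is NP-hard, and we reprove the co-NP hardness established in
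\cite{AS13}. Both results hold for graphs without source nodes.

\section{Preliminaries}

We use the model and the notation of \cite{AS13}.

\subsection{Strategic games}

In a \bfe{strategic game} every player $i$ has a non-empty strategy set
$S_i$ and a real payoff function $p_i$. The latter is defined on the
\bfe{joint strategies} $s$, which select one $s_i \in S_i$ for each
player. We write $s_{-i}$ for the choices of the players other than $i$.
A \bfe{best response} of $i$ is a strategy that maximizes
$p_i(\cdot,s_{-i})$. If all players use best responses in $s$, then $s$
is a \bfe{Nash equilibrium}.

A \bfe{profitable deviation} is a change of strategy by one player that
strictly raises his payoff. A sequence of successive profitable
deviations is an \bfe{improvement path} if it is infinite or ends in a
Nash equilibrium. The game is \bfe{weakly acyclic} if each joint
strategy is the start of some finite improvement path.

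\subsection{Social networks}

A \bfe{social network} $\snet$ is given by a finite directed graph and
the following data:
\begin{itemize}
\item a weight $w_{ji} \in [0,1]$ on each edge $j \to i$, such that the
  weights entering any one node add up to at most $1$,
\item a finite non-empty set $P(i)$ of \bfe{products} for each node $i$,
\item a \bfe{threshold} $\theta(i,t) \in (0,1]$ for each node $i$ and
  each $t \in P(i)$.
\end{itemize}
The \bfe{neighbours} of $i$ are the members of
$N(i) := \{j \mid j \to i\}$. A node without neighbours is a
\bfe{source node}. In decision problems all numbers are rational and,
unless we say otherwise, written in binary.

\subsection{Social network games}

The game $\game(\snet)$ is played by the nodes of $\snet$, with
$S_i := P(i)$. A source node receives a constant payoff. Any other node
$i$ receives
\[
  p_i(s) := \sum_{j \in N(i),\ s_j = s_i} w_{ji} \;-\; \theta(i,s_i).
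\]
We call a product \bfe{cheap} for a node if its threshold there is
$\frac12$, and \bfe{expensive} if it is $1$.

\section{Nash equilibria}
\label{sec:NE}

The following statement combines the two theorems of
\cite[Section~3.2]{AS13}.

\begin{theorem}
\label{thm:NE}
The problem of deciding, given a social network $\snet$, whether
$\game(\snet)$ has a Nash equilibrium is NP-complete. It remains so for
networks without source nodes.
\end{theorem}

The construction is suggested by an example from
\cite[Section~3.1]{AS13}, although the proof does not rely on it.

\begin{example}
Take a directed triangle with unit weights. Give each node a cheap
product of its own and, as an expensive alternative, the cheap product
of its neighbour. A node then prefers its cheap product exactly when its
neighbour plays an expensive one. Cheap and expensive choices cannot
alternate around a triangle, so there is no Nash equilibrium.
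\hfill$\Box$
\end{example}

We split one node of this triangle into $n$ nodes, and its cheap product
into two products.

\begin{proof}[Proof of Theorem~\ref{thm:NE}]
The problem is in NP, since one can guess a joint strategy and check all
unilateral deviations. For hardness we use the NP-complete PARTITION
problem \cite{Kar72}, in its normalised form: given positive rationals
$a_1,\ldots,a_n$ with sum $1$, is there a set
$I \subseteq \{1,\ldots,n\}$ with $\sum_{i \in I} a_i = \frac12$?

Let $\snet$ have the nodes $1,\ldots,n,u,v$. There is an edge $u \to v$
of weight $1$ and, for each $i \in \{1,\ldots,n\}$, an edge $v \to i$ of
weight $1$ and an edge $i \to u$ of weight $a_i$. The products and
thresholds are listed in Figure~\ref{fig:net}. The weights entering each
node add up to $1$, there are no source nodes, and $\snet$ can be built
in polynomial time.

\begin{figure}[ht]
\centering
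$\vcenter{\xymatrix@R=36pt@C=16pt{
 & *+[F]{1,\ldots,n} \ar[dr]^{a_i} & \\
 v \ar[ur]^{1} & & u \ar[ll]^{1}
}}$
\qquad
\begin{tabular}{c|c|c}
node & cheap ($\theta=\frac12$) & expensive ($\theta=1$) \\ \hline
$1,\ldots,n$ & $t_1,t_2$ & $y$ \\
$u$ & $x$ & $t_1,t_2$ \\
$v$ & $y$ & $x$
\end{tabular}
\caption{\label{fig:net}The network $\snet$. The box stands for $n$
separate nodes.}
\end{figure}

Given a joint strategy $s$, let the \bfe{load} of $t_j$ be the sum of
the $a_i$ with $s_i = t_j$. No cheap product of a node is available to
its neighbours, so a cheap product always pays $-\frac12$. An expensive
product pays the weight of the neighbours who chose it, minus $1$. Hence:
\begin{enumerate}
\item[(A)] the only best response of $v$ is $x$ if $s_u = x$, and $y$
  otherwise;
\item[(B)] the best responses of $i \in \{1,\ldots,n\}$ are $t_1$ and
  $t_2$ if $s_v = x$, and only $y$ otherwise;
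\item[(C)] $x$ is a best response of $u$ iff both loads are at most
  $\frac12$.
\end{enumerate}

If $I$ solves the instance, let the nodes in $I$ play $t_1$, the other
nodes of $\{1,\ldots,n\}$ play $t_2$, and $u$ and $v$ play $x$. By
(A)--(C) this is a Nash equilibrium.

Conversely, let $s$ be a Nash equilibrium. If $s_u \neq x$, then $v$
plays $y$ by (A), and so do all of $1,\ldots,n$ by (B). But then $u$
receives $-1$ and gains by switching to $x$. So $s_u = x$. Now $v$ plays
$x$ by (A), and each of $1,\ldots,n$ plays $t_1$ or $t_2$ by (B). The two
loads thus add up to $1$, and by (C) both equal $\frac12$. So
$I := \{i \mid s_i = t_1\}$ solves the instance.
\end{proof}

The proof uses four products. If the number of products may grow, it
also gives NP-hardness in the strong sense. For $k \geq 2$, replace
$t_1,t_2$ by $t_1,\ldots,t_k$ and put $\theta(u,x) := 1-\frac1k$. Then $x$
pays $u$ the amount $\frac1k-1 > -1$, and it is a best response iff all
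$k$ loads are at most $\frac1k$. By the same argument, a Nash equilibrium
exists iff the numbers can be split into $k$ sets of equal sum. This
question includes 3-PARTITION, so it is NP-hard even when the numerators
and denominators are written in unary \cite{GJ79}. (Hanaka and Lampis
\cite{HL22} use 3-PARTITION for a related result on Nash stability in
hedonic games on stars.)

\section{Weakly acyclic games}
\label{sec:WA}

Below, to \bfe{update} a node means to switch it to a best response,
unless it already plays one. We first show that the network $\snet$
needs no change to yield a hardness result for weak acyclicity.

\begin{theorem}
\label{thm:WA-NP}
The problem of deciding whether a social network game is weakly acyclic
is NP-hard, even for networks without source nodes.
\end{theorem}

\begin{proof}
Take the network $\snet$ of Figure~\ref{fig:net}. If the PARTITION
instance has no solution, then $\game(\snet)$ has no Nash equilibrium, so
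it is not weakly acyclic. Suppose that $I$ is a solution and let $s$ be
any joint strategy.

If $s_u = x$, update $v,1,\ldots,n$ in this order. All nodes other than
$u$ then play best responses. So either we have reached a Nash
equilibrium, or $u$ has a profitable deviation away from $x$. We may
therefore assume that $s_u \neq x$.

Now update $v,1,\ldots,n,u,v$ in this order. First $v,1,\ldots,n$ take
$y$, and then $u$ and $v$ take $x$. At this point each of $1,\ldots,n$
receives $-1$, and gains by switching to either of $t_1$ and $t_2$. Let
those in $I$ switch to $t_1$ and the others to $t_2$. The result is the
Nash equilibrium from the proof of Theorem~\ref{thm:NE}.
\end{proof}

The next statement combines the two theorems of \cite[Section~4]{AS13}.
As in that paper, a balanced partition will keep a triangle cycling
forever. Here the single node $u$ recognizes the balance, so we need no
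estimate of how close a subset sum can come to $\frac12$.

\begin{theorem}
\label{thm:WA-coNP}
The problem of deciding whether a social network game is weakly acyclic
is co-NP hard, even for networks without source nodes.
\end{theorem}

\begin{proof}
Given an instance of PARTITION, take the network $\snet'$ of
Figure~\ref{fig:net2}. It has no source nodes. We show that
$\game(\snet')$ is weakly acyclic iff the instance has no solution.

\begin{figure}[ht]
\centering
$\vcenter{\xymatrix@R=26pt@C=18pt{
 *+[F]{1,\ldots,n} \ar[rr]^-{a_i} & & u \ar[d]^{2/3} \\
 d \ar[u]^{1} \ar[rr]^{1/3} & & b \ar[dl]^{1} \\
 & c \ar[ul]^{1} &
}}$
\qquad
\begin{tabular}{c|c|c}
node & cheap & expensive \\ \hline
$1,\ldots,n$ & $t_1,t_2$ & none \\
$u$ & $x$ & $t_1,t_2$ \\
$b$ & $z$ & $x$ \\
$c$ & $y$ & $x$ \\
$d$ & $z$ & $y$
\end{tabular}
\caption{\label{fig:net2}The network $\snet'$. Each node $i$ in the box
has the edges $d \to i$ and $i \to u$.}
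\end{figure}

The nodes $1,\ldots,n$ always receive $-\frac12$, so they never deviate.
Node $u$ still obeys (C). For node $b$, product $x$ pays $-\frac13$ if
$s_u = x$ and $-1$ otherwise, while $z$ pays $-\frac16$ if $s_d = z$ and
$-\frac12$ otherwise. So the nodes of the triangle have the following
unique best responses:
\begin{itemize}
\item for $b$, it is $x$ if $s_u = x$ and $s_d = y$, and $z$ otherwise;
\item for $c$, it is $x$ if $s_b = x$, and $y$ otherwise;
\item for $d$, it is $y$ if $s_c = y$, and $z$ otherwise.
\end{itemize}

If the instance has a solution, start from a joint strategy in which
both loads are $\frac12$ and $u$ plays $x$. By (C), $u$ never deviates.
But no Nash equilibrium $s$ has $s_u = x$, as it would satisfy both
\[
  s_b = x \Rightarrow s_c = x \Rightarrow s_d = z \Rightarrow s_b = z
  \quad\text{and}\quad
  s_b = z \Rightarrow s_c = y \Rightarrow s_d = y \Rightarrow s_b = x.
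\]
So the game is not weakly acyclic.

If the instance has no solution, then in every joint strategy some load
exceeds $\frac12$. Update $u,b,c,d$ in this order. By (C), $u$ does not
play $x$ after its update, so the best response of $b$ is $z$ whatever
$d$ does. Thus no update disturbs an earlier one, and we reach a Nash
equilibrium.
\end{proof}

\section{Conclusions}

We obtained the NP-completeness theorem of \cite{AS13}, together with its
version without source nodes, from a triangle with one node split into
$n$ copies. Like the original reduction, ours uses four products in
total, though it offers a node up to three of them rather than two.

For weak acyclicity, Theorems~\ref{thm:WA-NP} and~\ref{thm:WA-coNP} imply
that the problem belongs to neither NP nor co-NP, unless these two
classes coincide. We have not determined its exact complexity.

\end{document}
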